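# On the Optimality Gap of Stochastic Sensor Scheduling for Multiple Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Wu, Mo and Xie assess event-based schedules for $n$ unstable processes on one channel against a lower bound, which replaces the collision constraint by a constraint on average rates. We determine how loose this bound can be. Suppose that the mean squared error of an unattended process grows by at most a fixed factor $\rho>1$ per slot. Then the worst-case ratio of the optimal cost to the lower bound is $\rho^{\,n^{1/4+o(1)}}$ as $n\to\infty$. We construct scalar networks on which every carrier-sensing schedule, with any triggers and estimator, exceeds the bound by such a factor. Conversely, on every network with growth factor $\rho$, a time-based schedule found by a randomized polynomial procedure comes within such a factor of the bound.

## I. Introduction

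When several sensors report on different processes over one channel, an optimal schedule is rarely computable, so practical schedules are judged against lower bounds. The time-based problem was solved for two sensors in [2] and treated as a Markov decision process (MDP) for more sensors in [3]. Han, Wu, Mo and Xie [1] combined a priority queue with the stochastic trigger of [4]. To bound the loss of a suboptimal design, they let sensors transmit simultaneously, provided that their rates sum to at most one. In their two-sensor example the resulting bound is close to the simulated cost. Its accuracy in general is not analyzed.

Rate relaxations go back to Whittle [5]. For Kalman filters in continuous time, fast switching approaches the relaxed cost [6]. In slotted time the obstacle is the pinwheel problem [7]: periods $T_i$ with density $\sum_i1/T_i\le1$ need not fit on one channel. Integer periods do fit if the density is at most $5/6$ [8], or at most $1-O(m^{-1/2})$ when all periods are at least $m$ [9]. The recent paper [10] shows that the necessary density deficit is not $O(1/m)$. It relates this deficit to the number of slots that must be added to periods confined to $[m,2m]$.

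A density theorem stretches all periods by a common factor, which can add order $n$ slots to a long period. For an unstable process, each added slot multiplies the error. What matters here is therefore the additive extension needed for $n$ *arbitrary* periods. One must also account for event triggers, which let a sensor inform the estimator without using a slot.

In this note we address both points. The contributions are as follows. (1) For every network with growth factor $\rho$, we construct a time-based schedule within a factor $8n^7\rho^{O(n^{1/4}\ln^{3/4}n)}$ of the bound in [1], and of every carrier-sensing schedule. (2) For fixed $\rho$ and large $n$, we construct scalar networks on which every carrier-sensing schedule exceeds that bound by a factor $\rho^{\,n^{1/4}/\ln^2n}$. (3) As the basis of both results, we show that the additive extension needed for $n$ periods of density at most one is $n^{1/4}$ in the worst case, up to logarithmic factors. To our knowledge this exponent is also new for the pinwheel problem.

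*Notations:* We write $\lambda:=\ln n$ and $e(x):=\exp(2\pi\mathrm ix)$. The $t$-fold composition of $h$ is $h^t$. Asymptotic notation refers to $n\to\infty$, with absolute implied constants.

## II. Problem Setup

### A. System Model

As in [1], there are $n\ge2$ independent systems
$$x_i(k+1)=A_ix_i(k)+\omega_i(k),\qquad y_i(k)=C_ix_i(k)+\nu_i(k).$$
The initial states and noises are independent zero-mean Gaussian vectors, and the noise covariances are $Q_i>0$ and $R_i>0$. Each $A_i$ is unstable and each $(A_i,C_i)$ is detectable. Sensor $i$ runs a Kalman filter in steady state, with estimate $\hat x_{i,\rm local}(k)$ and error covariance $\overline P_i$. Define
$$h_i(X):=A_iXA_i^\top+Q_i,\qquad f_i(t):=\mathrm{Tr}\,[h_i^t(\overline P_i)].$$
Under a time-based schedule, $f_i(t)$ is the mean squared error $t$ slots after a transmission. It is nondecreasing because $h_i(\overline P_i)\ge\overline P_i$. The network has *growth factor* $\rho$ if
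$$f_i(t+1)\le\rho f_i(t)\quad\text{for all } i \text{ and all } t\ge0.\tag{1}$$
Every network satisfies (1) with $\rho=\max_i(\|A_i\|^2+\mathrm{Tr}\,Q_i/\mathrm{Tr}\,\overline P_i)$.

### B. Scheduling Problem

One sensor transmits in each slot. The cost of a schedule $\theta$ with remote estimates $\hat x_i(k)$ is
$$J(\theta):=\limsup_{N\to\infty}\frac1N\sum_{k<N}\sum_i\mathbb E\|x_i(k)-\hat x_i(k)\|^2 .$$

In the class $\Theta_+$ of [1], the sensors are offered the channel in the order of a queue. Sensor $i$ declines with probability $\exp(-\frac12\epsilon^\top(\alpha\Sigma)^{-1}\epsilon)$, where $\epsilon=\hat x_{i,\rm local}(k)-A_i\hat x_i(k-1)$ has conditional covariance $\Sigma$ and the inverse is a pseudo-inverse. The last sensor always accepts. The queue and the parameters $\alpha$ may depend on past transmissions. The limiting values $\alpha=0$ and $\alpha=\infty$ mean "always accept" and "always decline", so $\Theta_+$ contains the time-based schedules. Let $J^*:=\inf_{\theta\in\Theta_+}J(\theta)$.

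We also use a larger class $\Theta_{\rm cs}$ of *carrier-sensing schedules*. The public history consists of an independent random seed and all past senders and packets. In each slot, every sensor computes a waiting time and a packet as arbitrary measurable functions of the public history and its own measurements. The sensor with the shortest waiting time transmits, with ties broken by index. The estimates are arbitrary measurable functions of the updated public history. This class contains $\Theta_+$, queues with deterministic thresholds, and largest-error-first scheduling.

### C. Optimality Gap

In the relaxation of [1, Proposition 1], sensor $i$ declines with probability $\beta_i^j\in[0,1]$ after $j$ silent slots. Put $S_{i,j}:=\prod_{u<j}\beta_i^u$, so that $M_i:=\sum_{j\ge0}S_{i,j}$ is the mean time between transmissions. The error covariances are
$$P_i^0=\overline P_i,\qquad P_i^{j+1}=\overline P_i+(\beta_i^j)^{2/r}\big(h_i(P_i^j)-\overline P_i\big),\tag{2}$$
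where $r\ge1$ is the rank of $h_i(P_i^j)-\overline P_i$. The lower bound of [1] is
$$J_{\rm LB}:=\inf_\beta\Big\{\sum_i\frac1{M_i}\sum_{j\ge0}S_{i,j}\,\mathrm{Tr}\,P_i^j\ :\ M_i<\infty,\ \sum_i\frac1{M_i}\le1\Big\}.\tag{3}$$
Periodic transmission corresponds to $\beta_i^j\in\{0,1\}$. Hence, for positive integers $T_i$ with $\sum_i1/T_i\le1$,
$$J_{\rm LB}\le\sum_i\frac1{T_i}\sum_{t<T_i}f_i(t).\tag{4}$$
We study $\Gamma(n,\rho):=\sup J^*/J_{\rm LB}$, where the supremum is over all networks of $n$ processes, of any dimensions, that satisfy (1).

## III. The Cost of Silence

We first limit how much an estimator can learn from the absence of packets.

**Lemma 1.** *Let $\theta\in\Theta_{\rm cs}$ and $0\le\ell\le k$. If sensor $i$ is silent throughout slots $k-\ell+1,\dots,k$ with probability $p$, then*
$$\mathbb E\|x_i(k)-\hat x_i(k)\|^2\ge p^3f_i(\ell)/8 .$$

*Proof.* Let $\mathcal G$ be generated by the seed, the measurements of the other sensors, and $y_i(0),\dots,y_i(k-\ell)$. The vector $Z:=x_i(k)-A_i^\ell\hat x_{i,\rm local}(k-\ell)$ has law $\mathcal N(0,h_i^\ell(\overline P_i))$ and is independent of $\mathcal G$.

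Run the schedule with sensor $i$ removed from contention after slot $k-\ell$. The public history of this run is $\mathcal G$-measurable. On the event of silence it agrees with the true history up to slot $k$. On that event, therefore, $x_i(k)-\hat x_i(k)=Z-Y$ for a $\mathcal G$-measurable vector $Y$.

Consider a coordinate $Z[c]$ of variance $v>0$. Its density is at most $(2\pi v)^{-1/2}$, so
$$\Pr\{|Z[c]-Y[c]|\le p\sqrt v/2\}\le p/2.$$
Thus the squared error in this coordinate is at least $p^2v/4$ with probability at least $p/2$. Summing over coordinates proves the claim. ∎

**Lemma 2.** *Let $V$ be the objective value of a feasible point of (3), or let $V=J(\theta)$ with $\theta\in\Theta_{\rm cs}$. Then there are $M_i\in[1,\infty]$ with $\sum_i1/M_i\le1$ such that*
$$f_i(t-1)\le8t^3V\quad\text{for all integers }1\le t\le M_i .$$

*Proof.* Consider first a feasible point of (3), and drop the index $i$. Let $\Delta:=h(\overline P)-\overline P\ge0$. Since $\beta^{2/r}\ge\beta^2$, induction in (2) gives, whenever $S_j>0$,
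$$P^j-\overline P\ge\sum_{\ell=1}^j(S_j/S_{j-\ell})^2A^{\ell-1}\Delta(A^{\ell-1})^\top .$$
The trace of $A^{\ell-1}\Delta(A^{\ell-1})^\top$ is $f(\ell)-f(\ell-1)$. By Hölder's inequality, with sums restricted to $S_j>0$,
$$M-\ell\le\sum_{j\ge\ell}S_j\le\Big(\sum_{j\ge\ell}\frac{S_j^3}{S_{j-\ell}^2}\Big)^{1/3}M^{2/3}.$$
It follows that
$$V\ge f(0)+\sum_{\ell=1}^{t-1}\big(f(\ell)-f(\ell-1)\big)\Big(1-\frac\ell M\Big)^3\ge\frac{f(t-1)}{t^3}.$$

Now let $\theta\in\Theta_{\rm cs}$. Choose a sequence of horizons along which the expected fraction of slots used by each sensor converges, and call the limits $1/M_i$. They sum to one. By a union bound, the probability that sensor $i$ is silent in $t-1$ consecutive slots has time average at least $1-(t-1)/M_i\ge1/t$ in the limit. Lemma 1 and Jensen's inequality give $V\ge f_i(t-1)/(8t^3)$. ∎

## IV. Schedule Design

We next fit prescribed periods onto the channel. Serving sensors with nearby periods in rotation is an established pinwheel technique [9], and random offsets are standard in packet routing [11]. The additional step here is to choose the group sizes so that many different periods share one spacing. Few random offsets are then needed.

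**Lemma 3.** *Let $1\le T_i\le2n^2$ and $\sum_i1/T_i\le1+1/n$. There is a time-based schedule in which sensor $i$ transmits at intervals of at most $T_i+O(n^{1/4}\lambda^{3/4})$ slots, for every $i$.*

*Proof.* Round robin handles bounded $n$, so let $n$ be large. Put
$$d:=\lceil n^{1/4}\lambda^{3/4}\rceil,\qquad G:=12n\lambda/d\ge d,\qquad U_i:=T_i+8d\le 3n^2 .$$

**Step 1: spacings.** For $U\in[8d,3n^2]$, let $\ell(U):=\max\{1,\lfloor U/G\rfloor\}$. Say that $U$ has class $p$ if $2^p\le\ell(U)<2^{p+1}$. Let $g(U)$ be $U/\ell(U)$ rounded down to a multiple of $d/2^{p+1}$. Then
$$U-d\le\ell(U)g(U)\le U.\tag{5}$$
In class $0$ we have $U<2G$. In class $p\ge1$ we have $G\le U/\ell(U)<G+G/2^p$. In either case $g$ takes at most $4G/d$ values in the class. There are at most $3\lambda$ classes, so the number of values of $g$ is at most
$$K:=144\,n\lambda^2/d^2.$$

**Step 2: groups.** Sort the sensors of each class by increasing $U_i$. Take the first unassigned sensor, with value $U$, as a leader, and group it with the next $\ell(U)-1$ sensors. Repeat until the class is exhausted; its last group may be short. Each group will issue requests with spacing at most $g(U)$ and pass them to its members in rotation. By (5), the requests of sensor $i$ are then at most $U_i$ apart.

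Fix a class $p\ge1$. For its $b$th leader write $\ell_b=\ell(U)$ and $u_b=1/(U-d)$, and set $u_b=0$ after the last group. By (5), group $b$ has $1/g\le\ell_bu_b$. Each of its members satisfies $1/(U_i-d)\ge u_{b+1}$. Therefore
$$\sum_b\ell_bu_b-\sum_{i\text{ in the class}}\frac1{U_i-d}\le\sum_b\ell_b(u_b-u_{b+1})\le\frac{2^{p+1}}{2^pG-d}\le\frac4G .$$
In class $0$ the groups are singletons and there is no such loss.

Round each rate $1/g$ up to a multiple of $n^{-2}$, and call the new spacing $g'$. Let $\sigma_1:=\sum_iU_i^{-1}$ and $\sigma_2:=\sum_iU_i^{-2}$. Since $1/(U-d)\le1/U+2d/U^2$, the total request rate is at most
$$\sigma_1+2d\sigma_2+d/n+1/n.\tag{6}$$
This is at most one. Indeed, if $\sigma_1<1/2$, then $2d\sigma_2\le\sigma_1/4$ and (6) is at most $5/8+o(1)$. Otherwise $\sigma_2\ge1/(4n)$ by Cauchy–Schwarz. Since $\sigma_1+8d\sigma_2\le\sum_i1/T_i\le1+1/n$, the quantity (6) is then at most $1+2/n-d/(2n)\le1$.

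**Step 3: offsets.** If $b$ groups share a value $g$, let them draw their requests in rotation from one arithmetic progression of spacing $g'/b$. This gives at most $K$ progressions, each invariant under translation by $n^2$. Shift each by an independent offset, uniform over its spacing.

The number of points of one progression in an interval $(u,v]$ takes at most two adjacent values, and its mean is $v-u$ times its rate. By Hoeffding's inequality [12], the total count exceeds $v-u+21d$ with probability at most $\exp(-2(21d)^2/K)\le n^{-6}$. Apply a union bound to the $n^4$ integer intervals with $0\le u<n^2$ and $1\le v-u\le n^2$. By periodicity, with probability at least $1-n^{-2}$,
$$\#\{\text{requests in }(u,v]\}\le v-u+21d\quad\text{for all integers }u<v.\tag{7}$$
Fix offsets satisfying (7).

**Step 4: service.** Keep the requests issued at positive times. In each slot, serve the oldest pending request; if there is none, let any sensor transmit. Suppose a request issued at time $t$ is served in slot $v$. Let $u<v$ be the last slot with no pending request. The $v-u$ requests served after slot $u$ were all issued in $(u,\lceil t\rceil]$, so (7) gives $v\le t+21d+1$. Sensor $i$ therefore transmits at intervals of at most $U_i+21d+1\le T_i+30d$. ∎

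**Theorem 1.** *There is an absolute constant $C$ such that every network of $n\ge2$ processes satisfying (1) has a time-based schedule $\theta^\circ$ with*
$$J(\theta^\circ)\le8n^7\rho^{\,Cn^{1/4}\ln^{3/4}n}\,\min\Big\{J_{\rm LB},\ \inf_{\theta\in\Theta_{\rm cs}}J(\theta)\Big\}.$$

*Proof.* Choose integers $t_i\in[1,n^2]$ that minimize $c:=\max_if_i(t_i-1)$ subject to
$$\sum_i\frac1{t_i+1}\le1+\frac1n.\tag{8}$$
For any $V$ and $M_i$ as in Lemma 2, the choice $t_i=\lfloor\min\{M_i,n^2\}\rfloor$ satisfies (8). Hence $c\le8n^6V$.

Apply Lemma 3 with $T_i=t_i+1$. After an initial transient, the time since the last transmission of sensor $i$ is at most $t_i-1+Cn^{1/4}\lambda^{3/4}$. By (1), its mean squared error is at most $c\rho^{\,Cn^{1/4}\lambda^{3/4}}$. Summing over $i$ completes the proof. ∎

**Remark 1.** The construction needs neither the MDP nor the signomial program of [1]. There are at most $n^3$ candidate values of $c$, and for each it suffices to test (8) with the largest admissible $t_i$. Condition (7) is checked on $n^4$ intervals. Thus $\theta^\circ$ is found with polynomially many arithmetic operations in expectation, and run with polynomially many per slot.

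## V. Worst-Case Optimality Gap

We now show that the exponent $1/4$ cannot be lowered. The network has about $\sqrt n$ fast sensors with distinct periods near $n^{3/4}$, and slow sensors with a common period near $n$. The slow sensors cap the number of fast transmissions in every window. The fast sensors cannot synchronize, so this number must fluctuate.

We measure the fluctuation by a mean-square Fourier estimate, in the spirit of Roth's method [13]. The cap is only one-sided, so we also need a third-moment argument to exclude fluctuations made of rare deep dips.

**Lemma 4.** *Let $n$ be sufficiently large and $D:=\lceil3n^{1/4}/\lambda^2\rceil$. There are positive integers $T_1,\dots,T_n$ and $H\le2n^4$, with $\sum_i1/T_i\le1$, that have the following property. However $H$ consecutive slots are assigned, some sensor $i$ is silent in $T_i+D$ consecutive slots among them.*

*Proof.* **Step 1: the periods.** Put
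$$m:=\lceil\sqrt n\,\lambda\rceil,\qquad s:=\lceil\sqrt{n/m}\,\rceil,\qquad L:=ms\sim n^{3/4}\lambda^{1/2}.$$
The fast sensors $j=1,\dots,m$ have $T_j:=2L+js-D\ge L$. Write $\phi_j:=1/(T_j+D)$ and $\sigma:=\sum_{j\le m}1/T_j=o(1)$. The other $n-m$ sensors have period $B:=\lceil(n-m)/(1-\sigma)\rceil$, so the density is at most one. Let $W:=B+D\sim n$ and $H:=(n^3+3)W$. Below, $j$ and $l$ range over the fast sensors.

We record three facts. First, $B-(n-m)\le\sigma W+1$ and $\sigma-\sum_j\phi_j\le mD/L^2\le D/n$, so
$$W-(n-m)\le W\sum_j\phi_j+3D.\tag{9}$$
Second, since $1/\phi_j=2L+js\in(2L,3L]$,
$$|\phi_j-\phi_l|\ge\frac{|j-l|}{9mL},\qquad|q\phi_j-\phi_l|\ge\frac{|q|}{12L}\quad(q\in\mathbb Z\setminus\{0,1\}).\tag{10}$$
Third, $\kappa:=W/L$ tends to infinity and is $o(m)$. Comparing a Riemann sum with its integral gives
$$\frac1m\sum_je(\phi_jW)=\int_2^3e(\kappa/x)\,dx+O(\kappa/m)=o(1).\tag{11}$$

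**Step 2: phases.** Suppose, for a contradiction, that in slots $1,\dots,H$ each sensor $i$ transmits in every $T_i+D$ consecutive slots. Let $F_j$ take the value $b$ at the $b$th transmission of sensor $j$, and interpolate linearly. Then $F_j$ is defined on $[W,H-W]$, satisfies $F_j'\ge\phi_j$, and $\lfloor F_j(t)\rfloor$ counts the transmissions up to time $t$.

Write $F^+(t):=F(t+W)$. Let $\langle\cdot\rangle$ denote the average over $I:=[W,H-2W]$, and let $\|F\|^2:=\langle|F|^2\rangle$. With $\psi(x):=\frac12-x+\lfloor x\rfloor$, define
$$Y:=\sum_j\psi(F_j),\qquad X:=Y^+-Y.$$
The number of fast transmissions in $(t,t+W]$ equals $\sum_j(F_j^+-F_j)+X$. Every slow sensor transmits in this window, so this number is at most $W-(n-m)$. By (9),
$$X\le3D\quad\text{on }I.\tag{12}$$

Define the drifts
$$d_j:=\frac1{|I|}\Big(1+\int_W^{H-W}(F_j'-\phi_j)\,dt\Big).$$
Split $(W,H-W]$ into $n^3+1$ windows of length $W$ and use (9) in each. This gives $|I|\sum_jd_j\le2m+3D(n^3+1)$. Hence
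$$\sum_jd_j\le\frac{4D}W,\qquad L\lambda\sum_jd_j=O(\lambda^{-1/2})=o(1).\tag{13}$$

**Step 3: near orthogonality.** Let $G_j\in\{F_j,F_j^+\}$ and $\tilde G_l\in\{F_l,F_l^+\}$. For nonzero integers $q,q'$ with $\delta:=q\phi_j-q'\phi_l\ne0$, we claim that
$$|\langle e(qG_j-q'\tilde G_l)\rangle|\le\frac{|q|d_j+|q'|d_l}{|\delta|}.\tag{14}$$
Indeed, put $\Phi:=qG_j-q'\tilde G_l$. Direct integration gives $|\langle\Phi'e(\Phi)\rangle|\le1/(\pi|I|)$, so
$$|\delta|\,|\langle e(\Phi)\rangle|\le\frac1{\pi|I|}+\langle|\Phi'-\delta|\rangle\le|q|d_j+|q'|d_l .$$
By (10), (13) and (14), uniformly in $q\ne0$,
$$\sum_{j\ne l}|\langle e(qG_j-q\tilde G_l)\rangle|\le9mL\sum_{j\ne l}\frac{d_j+d_l}{|j-l|}=o(m).\tag{15}$$
In particular,
$$\Big\|\sum_je(qG_j)\Big\|^2\le2m.\tag{16}$$

Expand the sawtooth function as
$$\psi(x)=\sum_{0<|q|\le m^2}\frac{e(qx)}{2\pi\mathrm iq}+\chi(x),\qquad\int_0^1\chi^2\le\frac1{2\pi^2m^2}.\tag{17}$$
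We have $G_j'\ge\phi_j$, and $G_j(I)$ is covered by at most $(\phi_j+d_j)|I|$ unit intervals. A change of variables and (13) give
$$\|\chi(G_j)\|^2\le\frac{1+d_j/\phi_j}{2\pi^2m^2}\le\frac1{m^2}.$$
So the remainder $\chi$ contributes a function of norm at most one to each of $Y$ and $Y^+$. By (16) and the triangle inequality,
$$\|Y\|,\ \|Y^+\|=O(\sqrt m\,\lambda).\tag{18}$$

**Step 4: $X$ fluctuates.** Let $g:=\sum_le(-F_l)$, so that $\|g\|\le\sqrt{2m}$. Insert (17) into $\langle Xg\rangle$. The terms are of four kinds.

- The remainders contribute at most $2\|g\|=o(m)$.
- By (10), (13) and (14), the terms with $q\ne1$ contribute $O\big(mL\sum_jd_j\sum_{q=1}^{m^2}1/q\big)=o(m)$.
- By (15), the terms with $q=1$ and $j\ne l$ contribute $o(m)$.
- The terms with $q=1$ and $j=l$ contribute $\frac1{2\pi\mathrm i}\sum_j\big(\langle e(F_j^+-F_j)\rangle-1\big)$.

The function $F_j^+-F_j-\phi_jW$ is nonnegative and has average at most $Wd_j$. By (11) and (13),
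$$\sum_j\langle e(F_j^+-F_j)\rangle=\sum_je(\phi_jW)+O(D)=o(m).$$
Thus $|\langle Xg\rangle|=(1+o(1))m/(2\pi)$, and Cauchy–Schwarz gives
$$\|X\|\ge\sqrt m/10.\tag{19}$$

**Step 5: the third moment.** Put $\Psi:=(Y^+)^2+Y^+Y+Y^2$. Then $\Psi\ge X^2/4$ and $X\Psi=(Y^+)^3-Y^3$. The average of $X\Psi$ reduces to two boundary integrals of length $W$. Since $|Y|\le m/2$, it is $O(m^3/n^3)=o(1)$.

By (12), $|X|\le6D-X$. Together with (18), this yields
$$\tfrac14\langle|X|^3\rangle\le\langle|X|\Psi\rangle\le6D\langle\Psi\rangle+o(1)=O(Dm\lambda^2)=O(mn^{1/4}).$$
On the other hand, (19) gives
$$\langle|X|^3\rangle\ge\|X\|^3\ge10^{-3}\,mn^{1/4}\lambda^{1/2}.$$
These two estimates are incompatible for large $n$. ∎

Lemma 4 applies to every sample path and its horizon is polynomial. Some long silence therefore has inverse-polynomial probability, and by Lemma 1 no trigger can make that silence cheap.

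**Theorem 2.** *Fix $\rho>1$. For every $n\ge n_0(\rho)$ there is a network of $n$ scalar processes, with $A_i=\rho^{1/4}$ and $C_i=1$, that satisfies (1) and*
$$J(\theta)\ge\rho^{\,n^{1/4}/\ln^2n}\,J_{\rm LB}\qquad\text{for all }\theta\in\Theta_{\rm cs}.$$
*Consequently, for $n\ge n_0(\rho)$,*
$$\rho^{\,n^{1/4}/\ln^2n}\le\Gamma(n,\rho)\le8n^7\rho^{\,Cn^{1/4}\ln^{3/4}n}.$$

*Proof.* Take $T_i$, $D$ and $H$ from Lemma 4. Let $a:=\rho^{1/4}$ and
$$Q_i:=(\rho-a^2)\,a^{-2T_i},\qquad R_i:=\frac{\rho}{\rho-1}\,a^{-2T_i}.$$
The Riccati equation $1/P=1/h_i(P)+1/R_i$ is solved by $\overline P_i=a^{-2T_i}$. Since $Q_i\le(\rho-a^2)f_i(t)$, condition (1) holds. Summing a geometric series gives
$$a^{2(t-T_i)}\le f_i(t)\le(1+\sqrt\rho)\,a^{2(t-T_i)}.$$
By (4), $J_{\rm LB}\le(1+\sqrt\rho)\,n$.

Let $\theta\in\Theta_{\rm cs}$, and divide the positive slots into blocks of length $H$. By Lemma 4, for each block there are a sensor $i$ and a slot $k$ in the block such that, with probability at least $1/(nH)$, sensor $i$ is silent in the $T_i+D$ slots ending at $k$. By Lemma 1, the block costs at least $a^{2D}/(8n^3H^3)$ in expectation. Hence
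$$\frac{J(\theta)}{J_{\rm LB}}\ge\frac{\rho^{D/2}}{128(1+\sqrt\rho)\,n^{20}}.$$
Since $D/2\ge1.5\,n^{1/4}/\lambda^2$, the first claim follows for large $n$. The bounds on $\Gamma$ follow from this claim and Theorem 1, because $\theta^\circ\in\Theta_+\subset\Theta_{\rm cs}$. ∎

**Remark 2.** The first claim uses the relaxation only through (4). It therefore holds for any relaxation that admits uncoordinated periodic transmission at total rate at most one, including Whittle's. On these networks the gap estimate $J(\theta)-J_{\rm LB}$ equals $(1-o(1))J(\theta)$ even when $\theta$ is optimal.

**Remark 3.** Theorem 2 is asymptotic, and the proof gives a very large $n_0(\rho)$. The noise variances in the construction span an exponential range. A central scheduler that reads all measurements before choosing the sender is not covered.

## VI. Example

Three sensors suffice to show that the dependence on $\rho$ cannot be removed from Theorem 1. We use the classical pinwheel obstruction $(T_1,T_2,T_3)=(2,3,6)$; see [9]. Let $a^2\ge2$ and
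$$A_i=a,\qquad C_i=1,\qquad Q_i=a^{4-2T_i},\qquad R_i=Q_i/a^2 .$$
Since $\overline P_i\le R_i$, we have $f_i(t)\le3a^{2(t+1-T_i)}$. So (4) gives $J_{\rm LB}\le6$ for every such $a$. Also $f_i(T_i)\ge a^2$.

Consider eight consecutive slots. If sensor 3 uses one of the middle six, then either sensor 1 is silent for two consecutive slots, or sensor 1 occupies both neighbouring slots and sensor 2 is silent for three. Hence at least one of 14 events occurs: seven silences of length 2 for sensor 1, six of length 3 for sensor 2, and one of length 6 for sensor 3. The cubes of their probabilities sum to at least $14^{-2}$. Lemma 1 gives
$$J(\theta)\ge\frac{a^2}{8\cdot8\cdot14^2}\qquad\text{for all }\theta\in\Theta_{\rm cs}.$$
Thus $J^*/J_{\rm LB}\to\infty$ as $a\to\infty$.

## VII. Conclusion

For networks with a fixed growth factor $\rho$, the lower bound of [1] falls short of the optimal cost by a factor $\rho^{\,n^{1/4+o(1)}}$ in the worst case. No choice of local triggers, queues or estimators removes this gap, and an efficiently constructed time-based schedule attains the same exponent. The exact logarithmic factors, and the size of the gap when all noise variances are comparable, are not determined here.
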